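\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The Noise Threshold of NetOTC on Regular Networks\\ with Few Short Cycles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NetOTC aligns two networks through a transition coupling of their random walks that has least expected vertex cost. A factor map $f$ is known to give an optimal coupling when $f(u)$ is a cheapest partner of every vertex $u$. We determine how far this condition can be relaxed when a bounded cost is computed from noisy i.i.d.\ vertex attributes, and the networks are undirected, have the same fixed degree $d\ge3$, and have few short cycles. Random regular networks are included. There is a sharp threshold $\theta_d$ for the mean cost of a true pair. Below it, with high probability, $f$ gives the unique optimal coupling. Above it, every optimal coupling puts vanishing mass on the true pairs. We find $\theta_d$ up to constant factors for discrete labels with equal marginals under the zero-one cost, and for uniform points in a cube under the Euclidean cost. For $m$ labels, the critical rate of label errors has order $1/(d\sqrt{\log d})$ when $m=2$, $\sqrt{\log d}/d$ when $m=3$, and $d^{-1/2-1/(m-1)}$ when $m\ge4$.
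\end{abstract}

{\small\textbf{Keywords:} graph alignment, graph factor, optimal matching, phase transition, transition coupling}

\section{Introduction}

When two networks describe the same system, a basic task is to decide which of their vertices correspond. The evidence usually comes from two sources: the edges, and attributes measured at the vertices. The attributes are rarely exact, so it matters how much error in them an alignment method can tolerate.

The NetOTC procedure of \citet{yi} uses the attributes to define a cost $c(u,v)$ and the edges to define a constraint. It minimizes the expected cost over transition couplings of the random walks on the two networks. Its recovery guarantee concerns factor maps, of which isomorphisms are a special case. If $f$ is a factor map and
\begin{equation}\label{eq:compat}
c(u,f(u))\le c(u,v)\quad\text{for all } u \text{ and } v,
\end{equation}
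then the coupling induced by $f$ is optimal \citep[Section 5.4]{yi}. Condition \eqref{eq:compat} is strong. Under a zero-one cost, one incorrect label can violate it. The experiments in Section 6.5 of the same paper show good accuracy well outside the range of the guarantee, and a loss of accuracy as the noise grows.

In this paper we find the limit to which the guarantee can be extended, for a natural class of sparse networks. The networks are undirected and $d$-regular, with $d\ge 3$ fixed, and their short cycles are far apart, as in a random regular network. One network carries i.i.d.\ attributes and the other carries noisy copies of them. The cost is any bounded function of a pair of attributes.

Our first theorem replaces \eqref{eq:compat} by a comparison of two numbers. One is the mean cost $\kappa$ of a true pair. The other is the long-run cost $\theta_d$ of optimally coupling walks on two $d$-regular trees with unrelated attributes. If $\kappa<\theta_d$, then with high probability NetOTC recovers $f$ at every vertex, even when \eqref{eq:compat} fails at a positive fraction of them. If $\kappa>\theta_d$, then the accuracy of every solution tends to zero. In particular, one slightly noisy bit per vertex is enough for exact recovery, and the permissible noise does not shrink as the networks grow.

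Our second theorem gives matching upper and lower bounds on $\theta_d$ for two standard costs: the zero-one cost for labels with a common distribution, and the Euclidean distance for uniform embeddings. One might expect larger degrees to help, since each vertex then has more neighbors by which to be recognized. In fact $\theta_d\to0$. For binary labels its order is $1/(d\sqrt{\log d})$. Thus, when $d$ is large, NetOTC fails completely at noise levels so low that most vertices have no incorrect label in their neighborhood.

\subsection{Outline of the Paper}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:setting} describes the model. The results are stated in Section \ref{sec:results} and illustrated in Section \ref{sec:examples}. Section \ref{sec:conclusion} lists what remains open. All proofs are collected in Section \ref{sec:proofs}.

\section{Related Work}\label{sec:related}

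\paragraph{Transition couplings and graph joinings.}
Optimal transition couplings were introduced by \citet{oconnor} and applied to networks by \citet{yi}. The closest later work is that of \citet{hoang}, who restrict to reversible couplings, called graph joinings. They give conditions under which the extreme optimal joinings are exactly the isomorphisms. In their setting isomorphisms preserve labels, so the true alignment has zero cost. \citet{xiang} relate graph joinings to factors and disjointness. We know of no earlier recovery threshold for NetOTC under noisy attributes. We use the dynamic programming description of adapted couplings \citep{moulos} and their description by occupation measures \citep{calo}.

\paragraph{Thresholds in matching problems.}
\citet{kunisky} study the matching of $n$ Gaussian points in $\real^p$ to noisy copies, with no network present. For fixed $p$, least squares assignment makes a linear number of errors once the noise has size $n^{-1/p}$. Statistical limits for attributed Gaussian networks are studied by \citet{yarandi} and \citet{huang}. \citet{massoulie} locate, up to logarithmic factors, the noise level at which convex relaxations of Gaussian graph matching cease to be close to the truth. Our threshold likewise belongs to a particular optimization problem, and is not an information-theoretic limit. The term all-or-nothing is used as in \citet{reeves}.

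\paragraph{Iterated transport and optimal matching.}
Comparing labeled trees by minimizing over tree isomorphisms is central to Vershik's theory of filtrations \citep{vershik}. A similar recursion defines the Weisfeiler--Lehman distance \citep{chen}, which is compared with NetOTC by \citet{brugere}. Our estimates of $\theta_d$ use the optimal matching theorem of \citet{akt}, in the form given by \citet{bobkov}. The factor $1/\sqrt{\log d}$ is the rate familiar from quantization of Brownian paths \citep{luschgy}. The links from quantization to small ball probabilities \citep{dereich} and to empirical measures \citep{boissard} guide our two bounds, although we prove the versions that we need. Distinguishing vertices by histograms of their neighbors' counts is the idea behind degree profile matching \citep{ding}.

\section{Transition Couplings, Factors, and Noisy Attributes}\label{sec:setting}

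\subsection{Transition Couplings}

Throughout, $G_1=(U,E_1)$ and $G_2=(V,E_2)$ are finite, connected, simple, undirected and unweighted. Both are $d$-regular with $d\ge3$, and $N=|U|$. Let $c:U\times V\to\real_+$ be a cost.

A process $Z_t=(X_t,Y_t)$ on $U\times V$ is an \emph{adapted coupling} if, given $Z_0,\dots,Z_t$, the vertex $X_{t+1}$ is a uniform neighbor of $X_t$ and the vertex $Y_{t+1}$ is a uniform neighbor of $Y_t$. The two steps may depend on each other. A \emph{transition coupling} is an adapted coupling that is also a stationary Markov chain. Its \emph{vertex alignment} is the law $\lambda$ of $Z_0$. The marginals of $\lambda$ are uniform, because the networks are connected. The NetOTC problem is to find
\[
\rho(G_1,G_2)=\min\,\langle\lambda,c\rangle,\qquad \langle\lambda,c\rangle=\sum_{u,v}\lambda(u,v)c(u,v),
\]
where the minimum is over transition couplings. We also use the finite horizon cost
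\[
J_T(u,v)=\min\ \bE\sum_{t=0}^{T-1}c(X_t,Y_t),
\]
where the minimum is over adapted couplings with $Z_0=(u,v)$. This definition makes sense on infinite regular networks as well. The symbols $\bP,\bE$ refer to the walks, with the cost held fixed. The symbols $\Prob,\E$ refer to the random attributes introduced below.

\subsection{Factor Maps}

For networks of equal degree, a \emph{factor map} in the sense of \citet{yi} is a map $f:U\to V$ that takes the neighbors of each $u$ bijectively to the neighbors of $f(u)$. Such a map is onto, and its fibers have equal size. If $X$ is the stationary walk on $G_1$, then $(X,f(X))$ is a transition coupling. Let
\[
\cD=\{(u,f(u)):u\in U\}
\]
be the set of true pairs. As in the experiments of \citet{yi}, the \emph{accuracy} of a transition coupling is $\lambda(\cD)$.

We consider sequences $(G_1,G_2,f)$ with $d$ fixed and $N\to\infty$. Write $B(v,r)$ for the subgraph induced by the vertices within distance $r$ of $v$.

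\begin{defn}\label{def:few}
The sequence has \emph{few short cycles} if there are integers $R=R_N$ with $R/\sqrt{\log N}\to\infty$ such that every ball $B(v,R)$ of $G_2$ contains at most one cycle.
\end{defn}

The condition holds if the girth of $G_2$ is of larger order than $\sqrt{\log N}$. A uniformly random $d$-regular network on $n$ vertices is connected with high probability. Also with high probability, each of its balls of radius $\lfloor\frac15\log_{d-1}n\rfloor$ has at most one cycle \citep[Lemma 2.1]{lubetzky}. Such networks are therefore covered whenever $\log N=o(\log^2 n)$, and in particular when $f$ is an isomorphism.

\subsection{The Attribute Model}

Fix a pair $(\eta,\xi)$ of jointly distributed random elements of a standard Borel space, and a bounded measurable function $\varphi\ge0$ of two such elements. The vertices of $G_2$ receive i.i.d.\ attributes $\xi_v$ distributed as $\xi$. Given these, the vertices of $G_1$ receive independent attributes $\eta_u$, where $\eta_u$ has the conditional law of $\eta$ given $\xi=\xi_{f(u)}$. The cost, and the mean cost of a true pair, are
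\[
c(u,v)=\varphi(\eta_u,\xi_v),\qquad \kappa=\E\,\varphi(\eta,\xi).
\]
Two special cases correspond to costs suggested in Section 4.2 of \citet{yi}.

\begin{defn}
In the \emph{label model}, $\eta$ and $\xi$ have the same law $\omega$, with full support on $\{1,\dots,m\}$ for some $m\ge2$, and $\varphi(x,y)=\mathbb{I}(x\ne y)$. In the \emph{embedding model}, $\eta$ and $\xi$ are both uniform on $[0,1]^p$, and $\varphi(x,y)=|x-y|$ is the Euclidean distance. In each case the joint law of $(\eta,\xi)$ is otherwise arbitrary.
\end{defn}

In the label model, $\kappa$ is the probability that a label is incorrect.

\section{Theoretical Limits of Factor Recovery}\label{sec:results}

\subsection{The Cost of Aligning Unrelated Trees}

Take two infinite $d$-regular trees with roots $o$ and $o'$. Place copies of $\eta$ on the first and copies of $\xi$ on the second, all independent, and define the cost through $\varphi$ as above.

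\begin{restatable}{prop}{treelimit}\label{prop:limit}
The limit $\theta_d=\lim_{T\to\infty}T^{-1}\,\E J_T(o,o')$ exists.
\end{restatable}

The constant $\theta_d$ depends on $d$, on $\varphi$, and on the two marginal laws. It does not depend on the way in which $\eta$ and $\xi$ are coupled.

\subsection{An All-or-Nothing Threshold}

\begin{restatable}{thm}{threshold}\label{thm:threshold}
Fix $d\ge3$, the law of $(\eta,\xi)$, and a bounded $\varphi$. Along any sequence with few short cycles, $\rho(G_1,G_2)\to\min(\kappa,\theta_d)$ in probability. Moreover:
\begin{enumerate}
\item If $\kappa<\theta_d$, then with probability tending to one, $(X,f(X))$ is the unique optimal transition coupling.
\item If $\kappa>\theta_d$, then the largest accuracy of an optimal transition coupling tends to zero in probability.
\end{enumerate}
\end{restatable}

The first part weakens \eqref{eq:compat} to a condition on the mean cost. The second part shows that this condition cannot be weakened further, apart from the case of equality.

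The reason for exact recovery is that a transition coupling cannot avoid an expensive true pair by a short detour. Once the walks leave $\cD$, they stay away for a long time with probability bounded below, however they are coupled. During that time they pay at least about $\theta_d$ per step instead of $\kappa$.

\begin{rem}
If $\eta$ and $\xi$ are independent, then $\kappa\ge\theta_d$, as one sees by running the walks on the trees independently. So $\theta_d$ can be estimated consistently by a single run of NetOTC in which all attributes are drawn afresh and independently from their marginal laws. Note also that $(X,f(X))$ is reversible. The first part of the theorem therefore applies to the optimal graph joining problem of \citet{hoang} as well. We make no such claim for the second part.
\end{rem}

\subsection{Dependence on the Degree}

Define
\[
r_1(d)=\frac1{\sqrt{d\log d}},\qquad r_2(d)=\sqrt{\frac{\log d}{d}},\qquad r_p(d)=d^{-1/p}\quad(p\ge3).
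\]

\begin{restatable}{thm}{orderthm}\label{thm:order}
For all $d\ge3$,
\[
\theta_d\asymp r_p(d)\ \text{ in the embedding model},\qquad
\theta_d\asymp \frac{r_{m-1}(d)}{\sqrt d}\ \text{ in the label model}.
\]
Here $\asymp$ means that the ratio lies between two positive constants that depend only on $p$, or only on $\omega$, respectively.
\end{restatable}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Embeddings & $p=1$ & $p=2$ & $p\ge3$\\
Critical mean displacement & $1/\sqrt{d\log d}$ & $\sqrt{(\log d)/d}$ & $d^{-1/p}$\\
\midrule
Labels & $m=2$ & $m=3$ & $m\ge4$\\
Critical error rate & $1/(d\sqrt{\log d})$ & $\sqrt{\log d}/d$ & $d^{-1/2-1/(m-1)}$\\
\bottomrule
\end{tabular}
\caption{The order of the recovery threshold $\theta_d$.}
\end{table}

The rate for binary labels can be understood as follows. Suppose that the walks are at unrelated vertices, whose neighbors must be paired. Pairing equal labels leaves a fraction of order $d^{-1/2}$ mismatched. If the pairing also respects the number of ones adjacent to each neighbor, the mismatch one step later falls to order $1/d$. About $\sqrt d$ choices then remain for each neighbor, and they can be used to match histograms of these numbers. The cumulative histograms fluctuate like Brownian bridges, and the nearest of $\sqrt d$ bridges is closer than a typical one by a factor of order $\sqrt{\log d}$. The lower bound in Theorem \ref{thm:order} shows that looking further ahead, to any depth, gains at most a constant factor.

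\section{Examples}\label{sec:examples}

\subsection{One Noisy Bit per Vertex}

Let $G_2$ be a random $d$-regular network and let $G_1$ be an isomorphic copy. Give each vertex of $G_2$ a fair bit, and flip each bit in the copy with a fixed probability $q>0$. Condition \eqref{eq:compat} fails at about $qN$ vertices, and each label is shared by about half of the network. Nevertheless, with high probability NetOTC returns exactly the isomorphism if $q<\theta_d$. If $q>\theta_d$, its accuracy tends to zero. At the threshold, the expected number of flipped bits adjacent to a vertex has order $1/\sqrt{\log d}$. The two networks have identical edges throughout, so the failure is caused entirely by false alignments that fit the labels better than the true one.

\subsection{Perturbed Embeddings}

Use the same networks. Let $\xi$ be uniform on $[0,1]^p$. Obtain $\eta$ by adding $\mathcal N(0,\sigma^2I)$ noise, with $\sigma\le1$, and reflecting the result back into the cube. Then $\eta$ is uniform and $\kappa\asymp\sigma$. Hence there are constants $\gamma_p,C_p>0$ such that recovery is exact with high probability for $\sigma<\gamma_pr_p(d)$, while the accuracy tends to zero for $C_pr_p(d)<\sigma\le1$. For $p\ge3$ the critical scale is $d^{-1/p}$. The degree thus takes the place that the number of points has in matching without a network.

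\subsection{Networks with Many Short Cycles}

Some restriction on the networks is needed. Start from a connected $3$-regular network. Replace each vertex by two twins and each edge by a complete bipartite graph $K_{2,2}$. Let $G_1=G_2$ be the resulting $6$-regular network, let $f$ be the identity, and use bits flipped with any fixed probability $q>0$. Independently for each pair of twins, with probability $q^2/2$ their bits differ and both are flipped. Exchanging such twins is an automorphism, and it has smaller cost than $f$. So with probability tending to one, $(X,f(X))$ is not optimal, however small $q$ is.

\section{Conclusion}\label{sec:conclusion}

For regular networks with few short cycles and noisy i.i.d.\ attributes, the compatibility condition \eqref{eq:compat} can be replaced by $\kappa<\theta_d$. When the inequality is reversed, NetOTC has vanishing accuracy. In the label and embedding models, the threshold is positive for every $d\ge3$ and decays at the rates given in Theorem \ref{thm:order}.

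We have not determined the leading constants in these rates, or the behavior at $\kappa=\theta_d$. Our results do not cover directed or irregular networks, or noise in the edges. They also do not cover the small weighted networks and unbounded costs used in the experiments of \citet{yi}. It would be useful to know whether requiring reversibility raises the order of the threshold.

\section{Proofs}\label{sec:proofs}

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. In Sections \ref{sec:pf-limit} and \ref{sec:pf-threshold} they may depend on $d$, and we rescale so that $0\le\varphi\le1$. In later sections they depend only on $p$ or $\omega$.

\subsection{Result for Unrelated Trees}\label{sec:pf-limit}

The transition operator $P$ of the walk on the $d$-regular tree has $\ell^2$ norm $2\sqrt{d-1}/d\le2\sqrt2/3$. Hence the Green function $g_u(w)=\sum_{t\ge0}P^t(u,w)$ satisfies $\|g_u\|_2\le18$. Changing the attribute at a vertex $w$ of the first tree changes the expected total cost of any adapted coupling from $(u,v)$ by at most $g_u(w)$. It therefore changes $J_T(u,v)$ by at most this amount, and the same holds for the second tree. By McDiarmid's inequality,
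\begin{equation}\label{eq:conc}
\Prob\bigl(|J_T(u,v)-a_T|\ge s\bigr)\le2e^{-\gamma s^2},\qquad a_T:=\E J_T(o,o'),
\end{equation}
uniformly in $T,u,v$.

\treelimit*
\begin{proof}
Conditioning on the first $T$ steps gives
\[
J_T(o,o')+\min J_S(u,v)\ \le\ J_{T+S}(o,o')\ \le\ J_T(o,o')+\max J_S(u,v),
\]
where the extrema run over the at most $d^{2T}$ pairs reachable at time $T$. By \eqref{eq:conc} and a union bound, $|a_{T+S}-a_T-a_S|\le C\sqrt T$ for all $S$. Iterating in $S$ shows that the upper and lower limits of $a_n/n$ both lie within $C/\sqrt T$ of $a_T/T$. Now let $T\to\infty$.
\end{proof}

\subsection{Results for Finite Networks}\label{sec:pf-threshold}

Choose integers $T=T_N$ with $T/\sqrt{\log N}\to\infty$ and $T/R\to0$. Call a pair $(u,v)$ \emph{$r$-free} if $B(f(u),r)$ and $B(v,r)$ are disjoint and contain no cycle. Let $\cF$ be the set of $T$-free pairs, and let $\cB$ be the set of pairs outside $\cD$ that are not $2T$-free. Then $\cF\subset\cD^c\subset\cF\cup\cB$. Since each walk moves one step at a time,
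\begin{equation}\label{eq:stay}
Z_0\notin\cF\quad\Longrightarrow\quad Z_t\in\cD\cup\cB\ \text{ for all }t\le T.
\end{equation}
The next lemma bounds the mass of $\cB$ relative to the total error $\lambda(\cD^c)$. This relative form is what gives exact recovery.

\begin{lem}\label{lem:escape}
For large $N$, every transition coupling satisfies $\lambda(\cB)\le C\,(T/R)\,\lambda(\cD^c)$.
\end{lem}

\begin{proof}
Let $M=\lfloor R/4\rfloor$, and take $N$ so large that $8T\le M$. Put $x_t=f(X_t)$ and $y_t=Y_t$. Given the past of $Z$, each of these moves to a uniform neighbor in $G_2$. Let $\tau$ be the first time that $x_t=y_t$. We claim that, from any starting pair outside $\cD$,
\begin{equation}\label{eq:claims}
\bP(\tau>M)\ge\frac1{4d^3},\qquad \bE\,\#\{t<\tau\wedge M:Z_t\in\cB\}\le CT.
\end{equation}

\emph{Time near a cycle.} Attach trees to the boundary of $B(x_0,R)$ to obtain an infinite $d$-regular network $\Gamma$ with at most one cycle. Up to time $M$, the walk $x_t$ and the balls $B(x_t,2T)$ may be regarded as lying in $\Gamma$. If $\Gamma$ has a cycle, the distance from a random walk to it increases with probability at least $2/3$ when positive, and at least $1/3$ when zero. So a walk from any vertex of $\Gamma$ spends expected time at most $C(r+1)$ within distance $r$ of the cycle. Thus the expected number of $t<M$ for which $B(x_t,2T)$ contains a cycle is at most $CT$. The same argument, centered at $y_0$, applies to $y_t$.

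It remains to bound $\bP(\tau>M)$ and the time spent with $1\le\dist(x_t,y_t)\le4T$. Both bounds are trivial if $\dist(x_0,y_0)>2M+4T$. Otherwise both walks stay within distance $3M+4T<R$ of $x_0$ up to time $M$. Their distance is then at most $4T$ in $G_2$ exactly when it is at most $4T$ in $\Gamma$. So we may work in $\Gamma$.

\emph{Probability of escape.} A \emph{branch} at $x$ is an acyclic component of $\Gamma-x$ that is joined to $x$ by a single edge. A vertex off the cycle has at least two branches, and a vertex on it has at least one. A walk that enters a branch stays there forever with probability $(d-2)/(d-1)\ge1/2$.

Name the starting vertices $x,y$ so that $x$ is off the cycle if either of them is. Then $x$ has a branch that avoids $y$. Let $h(w)$ be the probability that a walk from $w$ eventually stays in this branch. The function $h$ is harmonic, $h(x)\ge1/(2d)$, and
\[
h(x)-h(y)=h(x)\,\bP(\text{a walk from $y$ never hits $x$}).
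\]
The last probability is at least $1/(2d^2)$. Indeed, either $y$ has a branch that avoids $x$, or $y$ is on the cycle and $x$ lies in its branch. In the second case the walk can step along the cycle and then enter a branch. Now $h(x_t)-h(y_t)$ is a martingale, is bounded by one in absolute value, and vanishes at time $\tau$. Stopping it at $\tau\wedge M$ gives $\bP(\tau>M)\ge h(x)-h(y)\ge1/(4d^3)$.

\emph{Time spent close together.} Let $\ell_t=\dist_\Gamma(x_t,y_t)$, and for real $r$ put
\[
\Phi(r)=\int_0^r\min\{1,2^{(4T+2-s)/2}\}\,ds,\qquad \delta(r)=\Phi(r+2)-\Phi(r).
\]
The function $\Phi$ is increasing, $1$-Lipschitz, and at most $4T+5$. Also $\delta(r)\ge\delta(r-2)/2$ for all $r$, and $\delta(r)=2$ for $r\le4T$.

Suppose that $x_t\ne y_t$ and that neither is on the cycle. Each then has exactly one edge leading toward the other, and $\ell_{t+1}\ge\ell_t+2-2j$, where $j$ is the number of walks that take such an edge. Let $p_+$ and $p_-$ be the conditional probabilities of $j=0$ and $j=2$. The marginal constraints give $p_+-p_-=1-2/d\ge1/3$ and $p_-\le1/3$, so $p_+\ge2p_-$. The conditional drift of $\Phi(\ell_t)$ is at least
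\[
p_+\delta(\ell_t)-p_-\delta(\ell_t-2).
\]
This is nonnegative, and it is at least $2/3$ when $\ell_t\le4T$. When a walk is on the cycle the drift is at least $-2$, and the expected number of such times is at most $C$. Summing the drift up to $\tau\wedge M$ shows that the expected number of $t<\tau\wedge M$ with $\ell_t\le4T$ is at most $CT$. This proves \eqref{eq:claims}.

\emph{Stationarity.} Now start the chain from $\lambda$, and let $\beta=\bP(Z_0\in\cD,\,Z_1\notin\cD)$. Decomposing according to the last exit from $\cD$ gives
\[
\lambda(\cD^c)\ge\sum_{s=1}^M\bP(Z_{s-1}\in\cD;\ Z_s,\dots,Z_M\notin\cD)\ge\frac{M\beta}{4d^3}.
\]
Every visit to $\cB$ before time $M$ belongs to an excursion from $\cD$ that is in progress at time zero or begins at some time $1\le s<M$. By \eqref{eq:claims} and the Markov property,
\[
M\lambda(\cB)\le\bigl(\lambda(\cD^c)+M\beta\bigr)CT.
\]
The two displays give the result.
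\end{proof}

\threshold*
\begin{proof}
Let $\hat\kappa=N^{-1}\sum_uc(u,f(u))$ be the cost of $(X,f(X))$. Different fibers of $f$ contribute independently and $|V|\to\infty$, so $\hat\kappa\to\kappa$ in probability. Let $K_T(u)=\bE\sum_{t<T}c(X_t,f(X_t))$, where the walk starts at $u$.

If $(u,v)\in\cF$, then $f$ maps $B(u,T)$ isomorphically onto the tree $B(f(u),T)$. The pairs $(\eta_w,\xi_{f(w)})$, $w\in B(u,T)$, are i.i.d.\ and independent of the attributes on $B(v,T)$. Hence $J_T(u,v)$ has the same law as $J_T(o,o')$ and obeys \eqref{eq:conc}. By Hoeffding's inequality and the bound on the Green function, $K_T(u)-T\kappa$ obeys the same tail bound. There are at most $N^2$ pairs, and $T/\sqrt{\log N}\to\infty$. So there are $\varepsilon_N\to0$ such that, with probability tending to one, $|\hat\kappa-\kappa|\le\varepsilon_N$ and
\begin{equation}\label{eq:good}
|J_T(u,v)/T-\theta_d|\le\varepsilon_N,\qquad|K_T(u)/T-\kappa|\le\varepsilon_N\qquad\text{for all }(u,v)\in\cF.
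\end{equation}
We work on this event. The $o(1)$ terms below are deterministic and uniform over couplings.

\emph{A lower bound for every coupling.} For a transition coupling, let $\Delta_t=c(X_t,Y_t)-c(X_t,f(X_t))$. Then $|\Delta_t|\le1$, and $\Delta_t=0$ when $Z_t\in\cD$. Use stationarity, apply \eqref{eq:good} when $Z_0\in\cF$, and apply \eqref{eq:stay} otherwise. This gives
\[
\langle\lambda,c\rangle-\hat\kappa=\frac1T\,\bE\sum_{t<T}\Delta_t\ \ge\ (\theta_d-\kappa-2\varepsilon_N)\lambda(\cF)-\lambda(\cB).
\]
Since $0\le\lambda(\cD^c)-\lambda(\cF)\le\lambda(\cB)$, Lemma \ref{lem:escape} yields
\begin{equation}\label{eq:main}
\langle\lambda,c\rangle-\hat\kappa\ \ge\ \bigl(\theta_d-\kappa-o(1)\bigr)\,\lambda(\cD^c).
\end{equation}

\emph{A coupling with cost at most $\theta_d+o(1)$.} Run the walks in blocks of $T$ steps. If a block starts in $\cF$, use an adapted coupling that attains $J_T$. Otherwise let the walks move independently during the block. The starting pairs of the blocks form a finite Markov chain, which we start from a stationary law. Define
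\[
\mu(z,z')=\frac1T\sum_{t<T}\bP(Z_t=z,\ Z_{t+1}=z').
\]
Because $Z_0$ and $Z_T$ have the same law, the two marginals of $\mu$ coincide. Call them $\lambda$. When $\lambda(z)>0$, the law $\mu(z,\cdot)/\lambda(z)$ is a mixture of couplings of the two step distributions at $z$, and so is itself such a coupling. Hence $\mu$ defines a transition coupling with vertex alignment $\lambda$.

Let $\alpha=\bP(Z_0\notin\cF)$. An independent step lands in $\cD$ with probability at most $1/d$. By \eqref{eq:stay}, $\lambda(\cB)\ge\alpha(1-1/d)(1-1/T)$. Lemma \ref{lem:escape} gives $\alpha=o(1)$, and therefore
\begin{equation}\label{eq:upper}
\rho(G_1,G_2)\le\theta_d+\varepsilon_N+\alpha\le\theta_d+o(1).
\end{equation}

\emph{Conclusion.} The limit of $\rho$ follows from \eqref{eq:main}, \eqref{eq:upper} and $\rho\le\hat\kappa$. If $\kappa<\theta_d$, then \eqref{eq:main} shows that every transition coupling with $\lambda(\cD^c)>0$ costs more than $\hat\kappa$. The only one with $\lambda(\cD^c)=0$ is $(X,f(X))$. If $\kappa>\theta_d$, then \eqref{eq:main} and \eqref{eq:upper} show that every optimal coupling satisfies
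\[
\bigl(\kappa-\theta_d+o(1)\bigr)\lambda(\cD^c)\ge\kappa-\theta_d-o(1).
\]
Hence $\lambda(\cD)=o(1)$.
\end{proof}

\subsection{Results on Optimal Matching}

For a signed measure $\nu$ on $\real^p$ of total mass zero, let $\|\nu\|_*=\sup\int g\,d\nu$, where the supremum is over $1$-Lipschitz functions $g$. By Kantorovich duality,
\[
\Bigl\|\sum_{i\le n}\delta_{z_i}-\sum_{i\le n}\delta_{z_i'}\Bigr\|_*=\min_\sigma\sum_{i\le n}|z_i-z'_{\sigma(i)}|,
\]
where $\sigma$ runs over permutations. When $p=1$, this is also the $L^1$ distance between the counting functions $F(x)=\#\{i:z_i\le x\}$ and $F'(x)=\#\{i:z'_i\le x\}$.

Put $A_1(n)=\sqrt n$, $A_2(n)=\sqrt{n\log(n+1)}$, and $A_p(n)=n^{1-1/p}$ for $p\ge3$. We use the optimal matching theorem in the following form; see \citet{akt} and \citet[Theorem 3 and Section 7 of the arXiv version]{bobkov}. If the $2n$ points are i.i.d.\ with any law on $[0,1]^p$, then
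\begin{equation}\label{eq:akt}
\E\min_\sigma\sum_{i\le n}|z_i-z'_{\sigma(i)}|\le CA_p(n).
\end{equation}
For the uniform law, the left side is also at least $\gamma A_p(n)$.

As is well known, \eqref{eq:akt} extends to laws $\mu$ on $\real^p$ with $\E|z|^4\le C$. To see this, it is enough to bound $\E\|\sum_i\delta_{z_i}-n\mu\|_*$ using test functions that vanish at the origin. Split $\real^p$ into the unit ball ($j=0$) and the shells $2^{j-1}<|z|\le2^j$. Let piece $j$ have probability $s_j\le C16^{-j}$ and contain $n_j$ of the points. By \eqref{eq:akt} and Jensen's inequality, its contribution is at most
\[
C2^j\bigl(\E A_p(n_j)+\E|n_j-ns_j|\bigr)\le C2^j\sqrt{s_j}\,A_p(n),
\]
since $A_p(n)/\sqrt n$ is nondecreasing. These bounds are summable in $j$.

The next two lemmas supply the logarithmic gain when $p=1$ or $m=2$.

\begin{lem}\label{lem:hilbert}
Let $\Theta=(\Theta_j)_{j\ge1}$ be a random element of $\ell^2$ with $\E\Theta_j^2\le j^{-2}$. Two independent samples of $n$ copies of $\Theta$ can be matched with expected total distance at most $Cn/\sqrt{\log(n+1)}$.
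\end{lem}

\begin{proof}
We may assume that $n$ is large. Let $k=\lfloor(\log n)/5\rfloor$. The ellipsoid $\{x\in\real^k:\sum_j j^2x_j^2\le k\}$ contains the ball of radius $k^{-1/2}$. By comparing volumes, it has a $k^{-1/2}$-net with at most $\prod_{j\le k}(3k/j)\le(3e)^k$ points.

Let $a$ be the least positive integer with $\sum_{j\le k}j^2\Theta_j^2\le a^2k$. Then $\E a^2\le4$. If $a\le k$, let $Q$ be $a$ times a net point nearest to $(\Theta_1,\dots,\Theta_k)/a$, regarded as an element of $\ell^2$. Otherwise let $Q=0$. Then
\[
\E\|\Theta-Q\|\le\frac{\E a}{\sqrt k}+\Bigl(\sum_{j>k}j^{-2}\Bigr)^{1/2}+\bigl(\E\|\Theta\|^2\,\Prob(a>k)\bigr)^{1/2}\le\frac C{\sqrt k}.
\]
Also $\E\|Q\|^2\le C$, and $Q$ takes at most $1+k(3e)^k\le C\sqrt n$ values.

Replace every sample point by its value of $Q$, at expected total cost $Cn/\sqrt k$. Match equal values as far as possible, and match the rest arbitrarily. If the value $q$ occurs $n_q$ and $n_q'$ times in the two samples, the remaining cost is at most $\sum_q\|q\|\,|n_q-n'_q|$. Its expectation is at most $\sum_q\|q\|\sqrt{2n\Prob(Q=q)}\le Cn^{3/4}$, by the Cauchy--Schwarz inequality.
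\end{proof}

\begin{lem}\label{lem:embed}
Let $s\le b$, and let $z=(z_1,\dots,z_s)$ have i.i.d.\ bounded real coordinates with $\E z_1^4\le A$. There is a map $\Theta:\real^s\to\ell^2$ such that $\E\Theta_j(z)^2\le C(1+A)j^{-2}$ and, for all $z,z'$,
\[
\min_\sigma\sum_i|z_i-z'_{\sigma(i)}|\le\sqrt{\pi b}\,\|\Theta(z)-\Theta(z')\|.
\]
\end{lem}

\begin{proof}
Let $F$ be the counting function of $z$. For $|\alpha|<\pi/2$ put
\[
y(\alpha)=b^{-1/2}\,(F-\E F)(\tan\alpha)\,\sec^2\alpha .
\]
Let $\Theta_j$ be the coefficients of $y$ in the orthonormal cosine basis $(e_j)_{j\ge1}$ of $L^2(-\pi/2,\pi/2)$. Then $\int|F-F'|=\sqrt b\int|y-y'|\le\sqrt{\pi b}\,\|\Theta(z)-\Theta(z')\|$. Moreover,
\[
\Theta_j=-b^{-1/2}\sum_i\bigl(g_j(z_i)-\E g_j(z_i)\bigr),\qquad g_j(x)=\int_0^{\arctan x}e_j(\alpha)\sec^2\alpha\,d\alpha .
\]
The function $e_j$ has a primitive bounded by $C/j$, and $\sec^2$ is monotone on the range of integration. Integration by parts gives $|g_j(x)|\le C(1+x^2)/j$. The variance bound follows.
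\end{proof}

\subsection{Upper Bounds on the Threshold}

In both models $\varphi$ is a metric and the two marginal laws agree. Put $b=d-1$. For rooted $b$-ary trees $s,t$ carrying attributes, define
\[
D_k(s,t)=\min_\psi\sum_{j=0}^kb^{-j}\sum_{w\text{ at level }j}\varphi(s_w,t_{\psi(w)}),
\]
where $\psi$ runs over root-preserving isomorphisms, and set $D_{-1}=0$. For two lists of $b$ such trees, let
\[
W_k(\mathbf s,\mathbf t)=\frac1b\min_\sigma\sum_{i\le b}D_k(s_i,t_{\sigma(i)}).
\]
Both $D_k$ and $W_k$ are pseudometrics. Let $\mathbf t$ be a list of $b$ trees with i.i.d.\ attributes, and obtain $\mathbf t^*$ by independently resampling all attributes at level $k$. Define $\epsilon_k=\E W_k(\mathbf t,\mathbf t^*)$. The next lemma shows that this quantity, which involves only finitely many levels, controls the long-run cost.

\begin{lem}\label{lem:resample}
For every $k\ge0$, we have $\theta_d\le6\epsilon_k$.
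\end{lem}

\begin{proof}
Identify each non-root vertex $u$ of the two $d$-regular trees with its $b$-ary tree of descendants. Let $\mathbf t(u)$ be the list of its children, and let $\epsilon(u)$ be the mean of $W_k(\mathbf t(u),\mathbf t(u)^*)$ over the resampling alone. Then $\E\epsilon(u)=\epsilon_k$. For $u$ in the first tree and $v$ in the second,
\[
D_k(u,v)=c(u,v)+W_{k-1}(\mathbf t(u),\mathbf t(v)).
\]
Take a matching and isomorphisms that attain the last term, and extend the isomorphisms to level $k$. Give corresponding vertices of that level the same resampled attribute. Then $W_k(\mathbf t(u)^*,\mathbf t(v)^*)\le D_k(u,v)-c(u,v)$. Apply the triangle inequality and average over the resampling to get
\begin{equation}\label{eq:step}
c(u,v)+W_k(\mathbf t(u),\mathbf t(v))\le D_k(u,v)+\epsilon(u)+\epsilon(v).
\end{equation}

Build an isomorphism $\psi$ between the two infinite trees from the root outward. Match the neighbors of $o$ and $o'$ arbitrarily. Whenever a non-root vertex $u$ has been matched to $v$, match their children so as to attain $W_k(\mathbf t(u),\mathbf t(v))$. Let $c_j$ and $h_j$ be the averages of $c(u,\psi(u))$ and $D_k(u,\psi(u))$ over level $j$. Since $\psi$ is a bijection on each level, \eqref{eq:step} gives
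\[
\E c_j+\E h_{j+1}\le\E h_j+2\epsilon_k\qquad(j\ge1).
\]
Hence $\sum_{j\le T}\E c_j\le C(k+1)+2T\epsilon_k$.

The pair $(X,\psi(X))$ is an adapted coupling. The expected number of visits of $X$ to any one level is at most $d/(d-2)\le3$. So $J_T(o,o')\le3\sum_{j\le T}c_j$. Take expectations, divide by $T$, and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:order}]
We bound $\epsilon_k$ for a suitable $k$. When $k\ge1$ we condition on levels $0,\dots,k-1$, which $\mathbf t$ and $\mathbf t^*$ share. We use these levels to divide the indices $i\le b$ into groups, and we match within groups.

\emph{Embeddings, $p\ge2$.} By \eqref{eq:akt}, $\epsilon_0\le CA_p(b)/b\le Cr_p(d)$.

\emph{Labels, $m\ge3$.} Take $k=1$ and $p=m-1$, and group by the root label. To each tree attach the vector $z\in\real^p$ that counts the labels $1,\dots,p$ at level one, centered and divided by $\sqrt b$. These vectors are i.i.d.\ with bounded fourth moment. Within a group, $D_1$ is the total variation distance between the label frequencies at level one, so $D_1\le Cb^{-1/2}|z-z'|$. There are at most $m$ groups. The extension of \eqref{eq:akt} gives $\epsilon_1\le Cb^{-3/2}A_p(b)\le Cr_p(d)/\sqrt d$.

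\emph{Embeddings, $p=1$.} Take $k=1$. Cut $[0,1]$ into $\lceil b^{2/3}\rceil$ equal intervals, and group by the interval containing the root attribute. Apply Lemma \ref{lem:embed} to the $b$ attributes at level one. Within a group,
\[
D_1\le b^{-2/3}+Cb^{-1/2}\|\Theta-\Theta'\|.
\]
By Lemma \ref{lem:hilbert}, a group with at least $b^{1/4}$ members can be matched so that $\|\Theta-\Theta'\|$ has expected average at most $C/\sqrt{\log b}$. In smaller groups the expected average is at most $C$, and these groups have at most $2b^{11/12}$ members in all. Thus $\epsilon_1\le C/\sqrt{b\log b}\le Cr_1(d)$.

\emph{Labels, $m=2$.} Take $k=2$. For a vertex $w$, let $S(w)$ be the number of its children with label $1$. Group the trees by the label and the value of $S$ at the root. At level one put $z(w)=(S(w)-b\omega_1)/\sqrt b$. Apply Lemma \ref{lem:embed} separately to the values $z(w)$ at level-one vertices with label $1$ and at those with label $2$. Interleave the two sequences to form $\Theta$. Within a group these vectors are i.i.d., and $\E\Theta_j^2\le Cj^{-2}$.

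Two trees in the same group can be matched with no cost at levels zero and one, by any label-preserving bijection at level one. A matched pair $w,w'$ at level one then produces $|S(w)-S(w')|=\sqrt b\,|z(w)-z(w')|$ mismatches at level two. Hence, within a group,
\[
D_2\le Cb^{-1}\|\Theta-\Theta'\|.
\]
By Chebyshev's inequality, the expected number of trees whose root has $|S-b\omega_1|>b^{5/8}$ is at most $b^{3/4}$. The other trees fall into at most $Cb^{5/8}$ groups. So the expected number of trees in groups with fewer than $b^{1/4}$ members is at most $Cb^{7/8}$. As in the previous case, Lemma \ref{lem:hilbert} gives $\epsilon_2\le C/(b\sqrt{\log b})\le Cr_1(d)/\sqrt d$.

In each case Lemma \ref{lem:resample} completes the proof.
\end{proof}

\subsection{Lower Bounds on the Threshold}

We first reduce the lower bound to an estimate for a single pair of vertices. Given the path of one walk, the other has at most $d^T$ possible paths. An event whose probability is a large negative power of $d$ therefore cannot be made to occur at most steps.

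\begin{lem}\label{lem:path}
Let $k\ge1$ and $\delta>0$. For vertices $u,v$ of the two trees, let $H(u,v)\ge0$ be a function of the attributes within distance $k$ of $u$ and of $v$. Suppose that the following hold for all $u,v$.
\begin{enumerate}
\item[(i)] Every adapted coupling from $(u,v)$ satisfies $\bE\,c(X_k,Y_k)\ge H(u,v)$.
\item[(ii)] Choose any $d-2$ neighbors of $u$, and let $I$ be the set of vertices at distance exactly $k$ from $u$ that are reached through them. Given all attributes outside $I$, the probability that $H(u,v)<\delta$ is at most $(2d)^{-12}$.
\end{enumerate}
Then $\theta_d\ge\delta/12$.
\end{lem}

\begin{proof}
Fix a path $x=(x_0,\dots,x_{T-1})$ of the walk from $o$. The vertices it visits form a finite tree, of size $n(x)$. Call one of them \emph{exposed} if it has at most two neighbors in that tree. At least $n(x)/2$ vertices are exposed. For each exposed $w$, choose $d-2$ unvisited neighbors, and let $I_w$ be the corresponding set in (ii). Every vertex of $I_w$ is at distance more than $k$ from every visited vertex $w'\ne w$. So the sets $I_w$ are disjoint, and $H(w',\cdot)$ does not depend on the attributes in $I_w$.

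Let $t(w)$ be the time of the first visit to $w$. For a path $y$ of the same length from $o'$, let $K(x,y)$ be the number of exposed $w$ with $H(w,y_{t(w)})<\delta$. Given all attributes outside $\bigcup_wI_w$, these events are independent, and each has probability at most $(2d)^{-12}$. Hence $\E\,(2d)^{12K(x,y)}\le2^T$. Summing over $y$ and applying Jensen's inequality gives
\[
\E\max_yK(x,y)\le\frac{\log(d^T2^T)}{12\log(2d)}=\frac T{12}.
\]

Under any adapted coupling, $X$ is a simple random walk, whatever the attributes are. Applying (i) at each time $t<T$ gives
\[
J_{T+k}(o,o')\ge\delta\,\bE\Bigl[\frac{n(X)}2-\max_yK(X,y)\Bigr].
\]
The distance of $X$ from $o$ has drift at least $1/3$, so $\bE\,n(X)\ge T/3$. Therefore $\E J_{T+k}(o,o')\ge\delta T/12$.
\end{proof}

The next lemma is the small ball estimate needed for (ii).

\begin{lem}\label{lem:smallball}
Let $z_1,\dots,z_{d-2}$ be i.i.d.\ in $\real^p$. Suppose that their law is at least $\gamma_0$ times the uniform law on a translate of $[0,1]^p$, or at least $\gamma_0$ times the uniform law on the points of $d^{-1/2}\mathbb Z^p$ in such a translate. There are $\gamma>0$ and $d_0$, depending only on $p$ and $\gamma_0$, with the following property. For $d\ge d_0$ and every finitely supported signed measure $a$ of total mass $d-2$,
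\[
\Prob\Bigl(\Bigl\|\sum_i\delta_{z_i}-a\Bigr\|_*<\gamma\,d\,r_p(d)\Bigr)\le(2d)^{-12}.
\]
\end{lem}

\begin{proof}
Let $L$ be the least $p$th power of an integer with $L\ge K\log d$, where the constant $K$ is chosen below. Until that choice, the constants do not depend on $K$, provided that $d$ is large in terms of $K$.

\emph{Independent pieces.} Inside the unit cube choose $L$ congruent subcubes of side $\ell\asymp L^{-1/p}$, at distance at least $\ell$ from one another. In the lattice case, take them to be unions of cells of side $d^{-1/2}$ centered at lattice points. The law of $z_i$ is a mixture in which the uniform law on each subcube, or on its lattice points, has weight $\gamma_1/L$. By a Chernoff bound, except with probability $Le^{-\gamma d/L}$, each of these components produces at least $n=\lfloor\gamma_1d/(4L)\rfloor$ points.

Condition on the component of every point, and assume that this event holds. Keep the first $n$ points from each of the $L$ components. Condition on all other points and absorb them into $a$. We are left with independent counting measures $\zeta_1,\dots,\zeta_L$, each consisting of $n$ uniform points in its own subcube.

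Let $\|\nu\|_j$ be the supremum of $\int g\,d\nu$ over $1$-Lipschitz $g$ that vanish outside the open $\ell/2$-neighborhood of subcube $j$. These neighborhoods are disjoint, so a sum of such functions, one for each $j$, is $1$-Lipschitz. Hence
\begin{equation}\label{eq:split}
\Bigl\|\sum_j\zeta_j-a\Bigr\|_*\ge\sum_j\|\zeta_j-a\|_j,
\end{equation}
and the terms on the right are independent.

\emph{One piece.} Let $\zeta_j'$ be an independent copy of $\zeta_j$, and let $\Delta=\|\zeta_j-\zeta_j'\|_*$. We claim that $\E\Delta\ge\gamma\ell A_p(n)$. In the continuous case this is the lower bound in the optimal matching theorem. In the lattice case with $p\ge2$, move each point to a uniform position in its cell. This changes $\Delta$ by at most $Cn/\sqrt d$, which is negligible because $\ell A_p(n)/n\ge\gamma r_p(d)$ and $\sqrt d\,r_p(d)\to\infty$. In the lattice case with $p=1$, use $\Delta=\int|F-F'|$. On the middle half of the interval, $F$ and $F'$ are independent binomial variables with success probability in $[1/8,7/8]$, so $\E|F-F'|\ge\gamma\sqrt n$. This proves the claim.

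Moving one point changes $\Delta$ by at most $\sqrt p\,\ell$. By the Efron--Stein inequality, $\operatorname{Var}\Delta\le Cn\ell^2\le C(\E\Delta)^2$. The Paley--Zygmund inequality then gives $\Prob(\Delta\ge\E\Delta/2)\ge\gamma$.

Next, $\|\zeta_j-\zeta'_j\|_j\ge\gamma\Delta$. To see this, take an optimal test function for $\Delta$ that vanishes at the center of the subcube. Multiply it by a $(2/\ell)$-Lipschitz cutoff that equals one on the subcube and vanishes outside its $\ell/2$-neighborhood. The product is $C$-Lipschitz and has the same integral.

By the triangle inequality, one of $\|\zeta_j-a\|_j$ and $\|\zeta'_j-a\|_j$ is at least half of $\|\zeta_j-\zeta'_j\|_j$. So there is $\gamma_2>0$, not depending on $a$, such that
\[
\Prob\bigl(\|\zeta_j-a\|_j\ge\gamma_2\ell A_p(n)\bigr)\ge\gamma_2.
\]

\emph{Summing the pieces.} Except with probability $e^{-\gamma_2L/8}$, at least $\gamma_2L/2$ of these $L$ events occur. Take $K=104/\gamma_2$. For large $d$, the two exceptional probabilities sum to at most $2d^{-13}\le(2d)^{-12}$. Outside the exceptional events, the right side of \eqref{eq:split} is at least $\gamma L^{1-1/p}A_p(n)$. Since $L\asymp\log d$ and $n\asymp d/L$, this has order $\sqrt{d/\log d}$ for $p=1$, order $\sqrt{d\log d}$ for $p=2$, and order $d^{1-1/p}$ for $p\ge3$. In each case the order is $d\,r_p(d)$.
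\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:order}]
\emph{Large degrees.} In the embedding model, let $z(w)$ be the attribute of $w$. In the label model, put $p=m-1$, and let $z(w)$ be $d^{-1/2}$ times the vector that counts the labels $1,\dots,p$ among the neighbors of $w$. In both models let $\nu_u=\sum_{w\sim u}\delta_{z(w)}$. Every adapted coupling from $(u,v)$ satisfies
\[
\bE\,|z(X_1)-z(Y_1)|\ge\|\nu_u-\nu_v\|_*/d.
\]
So in the embedding model, condition (i) of Lemma \ref{lem:path} holds with $k=1$ and $H=\|\nu_u-\nu_v\|_*/d$.

In the label model, condition on the first step. The probability of a mismatch at time two is then at least the total variation distance between the label frequencies around $X_1$ and $Y_1$. That distance is at least $|z(X_1)-z(Y_1)|/(2\sqrt d)$. So (i) holds with $k=2$ and $H=\|\nu_u-\nu_v\|_*/(2d^{3/2})$.

Now condition as in (ii). The measure $\nu_v$ is fixed, and so are the values of $z$ at the two neighbors of $u$ that were not chosen. The other $d-2$ values are i.i.d. In the embedding model they are uniform on $[0,1]^p$. In the label model, $\sqrt d\,z(w)$ is the sum of a fixed integer vector, which records the label of $u$, and the first $p$ coordinates of a multinomial vector with parameters $d-1$ and $\omega$. By Stirling's formula, for large $d$ each lattice point in the unit cube centered at the mean of $z(w)$ has probability at least $\gamma d^{-p/2}$.

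Lemma \ref{lem:smallball} therefore applies in both models. It gives (ii) with $\delta=\gamma r_p(d)$ for embeddings and $\delta=\gamma r_{m-1}(d)/\sqrt d$ for labels. Lemma \ref{lem:path} yields the stated bounds for $d\ge d_0$.

\emph{Small degrees.} It remains to show that $\theta_d>0$ for each of the finitely many $d$ with $3\le d<d_0$. Let $g$ be the first coordinate in the embedding model, and the indicator of label $1$ in the label model. For walks started at $u$ and $v$, put
\[
H(u,v)=\bigl|\bE\,g(\eta_{X_k})-\bE\,g(\xi_{Y_k})\bigr|.
\]
Condition (i) holds because $|g(x)-g(y)|\le\varphi(x,y)$. Each vertex at distance $k$ from $u$ is occupied at time $k$ with probability $d^{-k}$. Under the conditioning in (ii), $d^kH$ is therefore the absolute value of a constant plus a sum of $(d-2)(d-1)^{k-1}$ i.i.d.\ nondegenerate bounded variables. By the central limit theorem, the conditional probability that $d^kH<1$ tends to zero as $k\to\infty$, uniformly in the constant. So (ii) holds with $\delta=d^{-k}$ for some $k$, and $\theta_d>0$.
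\end{proof}

\end{document}
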